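\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{On the vertices of typical and master knapsack polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small A vertex $x$ of the integer hull of a knapsack equation with right-hand side less than $q$, or of a congruence modulo $q$, satisfies $\prod(x_i+1)\le q$. This is sharp in the worst case. We find the sharp condition for typical coefficients modulo a prime $q$: the factor $x_i+1$ becomes $(x_i+1)^{x_i+1}/x_i^{x_i}$, and beyond this threshold only a fraction $q^{-\Omega(\log q)}$ of the coefficient vectors make $x$ a vertex. For almost all matrices with large entries this halves the bound on the support of optimal solutions, for all objectives and right-hand sides at once. It also determines the exponent of the mean number of vertices in growing dimension. We further prove that the logarithm of the number of vertices of the master knapsack polytope of order $N$ lies between $(\frac12-o(1))\log_2^2N$ and $0.94\log_2^2N$, which settles its order of growth.}
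\\\bigskip

{\bf Introduction.} For $A\in\Z_+^{m\times n}$ and $b\in\Z_+^m$ write $M(A,b)=\{x\in\Z_+^n\mid Ax=b\}$, and let $V(A,b)$ be the set of vertices of its convex hull. The sets $M_q(a,a_0)$ and $V_q(a,a_0)$ are defined in the same way for the congruence $a^Tx\equiv a_0\pmod q$. Call $x\in\Z_+^n$ {\it extreme} for $a$ if $x\in V_q(a,a^Tx)$. Call it {\it irreducible} for $a$ if the residues $a^Tt$, for integral $0\le t\le x$, are distinct. Both properties involve only the coordinates with $x_i>0$. Logarithms are to the base 2, and $\one=(1,\dots,1)^T$.

Veselov [1] showed that the vector $f=(1,b_1+1,\dots,\prod_{i<m}(b_i+1))^T$ gives
\begin{equation}\label{agg}
V(A,b)\subseteq V(f^TA,f^Tb),\qquad f^Tb=\prod_{i=1}^m(b_i+1)-1.
\end{equation}
If $a\ge0$ and $0\le a_0<q$, then $V(a^T,a_0)\subseteq V_q(a,a_0)$, since $a^Tx\ge a_0$ on $M_q(a,a_0)$. Moreover,
\begin{equation}\label{low}
x\hbox{ is extreme}\ \Longrightarrow\ x\hbox{ is irreducible}\ \Longrightarrow\ \prod_{i=1}^n(x_i+1)\le q;
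\end{equation}
see [2] for congruences and [1] for equations. By (\ref{agg}) the last inequality is sharp.

In fixed dimension the maximal and the mean number of vertices are well understood; see [3] and the survey [4]. In growing dimension the pigeonhole argument of (\ref{low}) underlies the known bounds on the support and on the number of vertices [5], [6]. That argument cannot tell vertices from irreducible points. It is also the source of Shlyk's recent bound $\log v(N)\le(1+o(1))\log^2N$ for the number $v(N)$ of vertices of the master knapsack polytope $x_1+2x_2+\dots+Nx_N=N$, also called the integer partition polytope [7], [8]. A lower bound of the same order is left as an open problem in [8].

Put
$$\gamma(s)=\frac{(s+1)^{s+1}}{s^s},\qquad\gamma(0)=1.$$
Theorem 1 shows that for typical $a$ the point $x$ stops being extreme when $\prod\gamma(x_i)$ passes $q$, and stops being irreducible when $\prod(2x_i+1)$ passes $q$. The main work is to bound the exceptional probability by $q^{-\delta\log q}$, which is small enough to sum over all supports. This gives the sharp support bound for almost all systems (Theorem 2) and the mean numbers of vertices and irreducible points (Theorem 3). Theorem 4 solves the problem from [8] and lowers the constant 1 in the upper bound to $0.94$. We do not determine the exact constant for $v(N)$.

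The easy half of Theorem 1 is an averaging argument as in [3]. The other half adds random elements one at a time, following Erd\H{o}s and R\'enyi [9], and bounds a polynomial on a short segment from below, in the manner of Borwein and Erd\'elyi [10].
\\\medskip

{\bf Main result.}
In this section $q$ is a sufficiently large prime, $L=\log q$, and the $a_i$ are independent and uniform in $\Z_q$. An event holds {\it with overwhelming probability} if it fails with probability at most $q^{-\delta L}$, where $\delta>0$ depends only on the fixed parameters. A union bound gives the following fact.
\begin{quote}
$(*)$ Fix $\alpha,\alpha'>0$. If each of at most $L$ successive trials fails with conditional probability $O(q^{-\alpha})$, then with overwhelming probability at most $\alpha'L$ of them fail.
\end{quote}

Fix integers $p\ge2$ and $X\ge1$, and put $r=p-1$, $G=\Z_q^r$. For $s\ge0$ let
$$Y_s=\{y\in\Z^r\mid y^{(1)},\dots,y^{(p)}\ge-s\},\quad\hbox{where }y^{(p)}=-y^{(1)}-\dots-y^{(r)},$$
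and let $\gamma_p(s)=|Y_s|^{1/r}$. Since $|Y_s|=\binom{ps+r}{r}=\prod_{j=1}^r(1+ps/j)$, we have
\begin{equation}\label{gam}
s+1\le\gamma_p(s)\le p(s+1),\qquad\gamma_2(s)=2s+1,\qquad\lim_{p\to\infty}\gamma_p(s)=\gamma(s).
\end{equation}
For $s\ge1$ let $\mu_s$ be the uniform distribution on $Y_s$. It is invariant under permutations of $y^{(1)},\dots,y^{(p)}$, so its mean is zero. Its support contains $0$ and the vectors $\pm e_1,\dots,\pm e_r$. Let $\mu_0$ give mass $1/2$ to $0$ and mass $1/(4r)$ to each $\pm e_j$.

\begin{lemma}\label{ent}
If $s\ge1$, $y$ has law $\mu_s$, and $V$ is a subspace of $\mathbf{Q}^r$, then the entropy of $y$ modulo $V$ is at least $(r-\dim V)\log\gamma_p(s)$.
\end{lemma}
Proof. We use the standard Harder--Narasimhan argument. For a space $W$ of linear forms, let $h(W)$ be the joint entropy of their values at $y$, minus $\dim W\cdot\log\gamma_p(s)$. The function $h$ takes finitely many values, and $h(W+W')+h(W\cap W')\le h(W)+h(W')$. So a sum of minimizers of $h$ is a minimizer, and there is a largest one. It is invariant under the symmetric group, whose action here is irreducible. Hence it is zero or the whole space. In both cases $h=0$, so $h\ge0$ everywhere.\eop

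\begin{lemma}\label{flat}
For every $\sigma>0$ there is $\eta\in(0,\sigma]$ with the following property. Let $S_0\in G$ be a random vector with independent coordinates, each of which takes any value with probability at most $1/B$. Let $k\le L$, $1\le s_i\le X$ and $B\prod_{i=1}^k\gamma_p(s_i)\ge q$. Let $y_i$ have law $\mu_{s_i}$, independently. Then, with overwhelming probability over $a_1,\dots,a_k$, there is a set $I$ of indices such that the law $\nu$ of $S_0+\sum_{i\in I}a_iy_i$ (with $a$ fixed) satisfies
$$\nu\{g\mid\nu(g)>q^{\sigma-r}\}\le q^{-\eta}.$$
\end{lemma}
Proof. Put $\theta=\sigma/(3r+3)$ and $C=|Y_X|$. Below, $V$ and $V'$ range over the boundedly many subspaces of $G$ spanned by subsets of $Y_X-Y_X$. Since $q$ is large, such a subset has the same rank modulo $q$ as over $\mathbf{Q}$. So Lemma \ref{ent} applies to these subspaces.

For a law $\nu$ on $G$ put $\nu^V(g)=\nu(g+V)/|V|$. If $u\notin V$, the mean of $\nu^V(g+au)$ over $a\in\Z_q$ is $\nu^{V+\Z_qu}(g)$.

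We examine the indices in order, keeping a partial sum $S$ with law $\nu$. At first $S=S_0$. Accept $i$ if, with probability at least $1-q^{-\theta}$ over $S$,
\begin{equation}\label{good}
\nu^V(S+a_iu)\le q^{3\theta}\nu^{V+\Z_qu}(S)\quad\hbox{for all $V$ and all }u\in(Y_X-Y_X)\setminus V.
\end{equation}
In that case replace $S$ by $S+a_iy_i$. By two applications of Markov's inequality, $i$ is rejected with conditional probability $O(q^{-2\theta})$. By $(*)$ we may assume that at most $\theta L/\log C$ indices are rejected. The set $I$ of accepted indices then satisfies $\prod_{i\notin I}\gamma_p(s_i)^r\le q^\theta$.

Now fix $a$, renumber the accepted indices as $1,2,\dots$, and let $S_j,\nu_j$ be the partial sums and their laws. Outside an event of probability $Lq^{-\theta}$, inequality (\ref{good}) holds at every step. Split the convolution defining $\nu_j$ according to whether its last term is congruent to $y_j$ modulo $V$. This gives
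\begin{equation}\label{rec}
\nu_j^V(S_j)\le\mu_{s_j}(y_j+V)\,\nu_{j-1}^V(S_{j-1})+q^{3\theta}\max_{V'\supsetneq V}\nu_{j-1}^{V'}(S_{j-1}),
\end{equation}
where the last term is absent for $V=G$. Put
$$\Phi_j(V)=\max_{V'\supseteq V}\ q^{-\dim V'}B^{\dim V'-r}\prod_{i\le j}\mu_{s_i}(y_i+V').$$
On a coset of $V$, some $\dim V$ coordinates determine the others, so $\nu_0^V\le\Phi_0(V)$. Also $\mu_{s_j}(y_j+V)\Phi_{j-1}(V)\le\Phi_j(V)$, and $\Phi_{j-1}(V')\le C\Phi_j(V)$ for $V'\supseteq V$. Induction on $j$ in (\ref{rec}) therefore yields
$$\nu_j^V(S_j)\le(1+jCq^{3\theta})^{r-\dim V}\Phi_j(V).$$

The variables $-\log\mu_{s_i}(y_i+V)$ are independent and lie in $[0,\log C]$. Their means are the entropies of Lemma \ref{ent}. By Hoeffding's inequality, outside an event of probability $q^{-\Omega(1)}$,
$$\prod_{i\in I}\mu_{s_i}(y_i+V)\le q^\theta\prod_{i\in I}\gamma_p(s_i)^{\dim V-r}\quad\hbox{for all }V.$$
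Then $\Phi_{|I|}(0)\le q^{2\theta-r}$. So the final sum satisfies $\nu(S)\le(1+LCq^{3\theta})^rq^{2\theta-r}\le q^{\sigma-r}$.\eop

For $\theta\in[-\pi,\pi]^r$ write $\hat\mu(\theta)=\sum_y\mu(y)\exp(-\mathrm{i}\,\theta^Ty)$. The function $\hat\mu_0$ is nonnegative, but $\hat\mu_s$ need not be. The next lemma limits the resulting cancellation.

\begin{lemma}\label{ana}
For every $\tau\in(0,1)$ there is $C>0$ with the following property. Let $k\le L$, $1\le s_i\le X$, and let
$$F(z)=\sum_\xi c_\xi\prod_{i=1}^k\bigl((1-z)\hat\mu_0(\theta_{\xi i})+z\hat\mu_{s_i}(\theta_{\xi i})\bigr)$$
be a sum of $K$ terms with $0\le c_\xi\le1$. Suppose that one term has $c_\xi=1$ and all $\theta_{\xi i}=0$. Let $T$ consist of $2\lceil L\rceil^2+1$ equally spaced points from $1-\tau$ to $1$. Then $\max_{z\in T}|F(z)|\ge\frac12K^{-C}$.
\end{lemma}
Proof. For $0\le s\le X$ we have $|\hat\mu_s(\theta)|\le1-c|\theta|^2$, because the support of $\mu_s$ contains $0,e_1,\dots,e_r$. We also have $|\hat\mu_s(\theta)-\hat\mu_0(\theta)|\le c'|\theta|^2$, because the means are zero. Here $c,c'>0$ depend only on $p$ and $X$. So every factor in $F$ has modulus at most 1 in the complex $(c/c')$-neighbourhood $\Omega$ of $[0,1]$. Thus $|F|\le K$ on $\Omega$. At $z=0$ all terms are nonnegative, so $F(0)\ge1$.

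Let $J=[1-\tau,1]$, and let $\omega>0$ be the harmonic measure of $J$ at $0$ in $\Omega\setminus J$. The two-constants theorem [11] gives $|F(0)|\le(\max_J|F|)^\omega K^{1-\omega}$. Hence $\max_J|F|\ge K^{-1/\omega}$. Finally, Markov's inequality for polynomials gives $|F'|\le(2k^2/\tau)\max_J|F|$ on $J$. So $\max_T|F|\ge\frac12\max_J|F|$.\eop

\begin{lemma}\label{bar}
Fix $p\ge2$ and $0<\varepsilon\le1$. If $x\in\Z_+^n$ and $\prod\gamma_p(x_i)\ge q^{1+\varepsilon}$, then with overwhelming probability $x$ is the arithmetic mean of $p$ points of $M_q(a,a^Tx)$, not all equal to $x$.
\end{lemma}
Proof. Call a family of vectors $y_i\in Y_{x_i}$ a {\it relation} if they are not all zero and $\sum a_iy_i=0$ in $G$. A relation gives the required points $(x_i+y_i^{(j)})_i$, $j=1,\dots,p$. If $x$ is not irreducible, there is a relation consisting of multiples of $e_1$. So we may assume $\prod(x_i+1)\le q$. After dropping zero coordinates, $n\le L$.

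{\it Step 1: splitting the indices.} Choose $X\ge2$ with $p^{2/\log X}\le2^{\varepsilon/2}$. Call $i$ large if $x_i>X$, and small otherwise. There are at most $L/\log X$ large indices. Fix their coefficients $a_i$. We may assume that the restriction of $x$ to them is irreducible. Put
$$S_0=\sum_{i\ \rm large}a_i(u_i-u_i'),\qquad B=\prod_{i\ \rm large}(\lfloor x_i/r\rfloor+1)\le q,$$
where $u_i,u_i'$ are independent and uniform in $\{0,\dots,\lfloor x_i/r\rfloor\}^r$. Note that $u_i-u_i'\in Y_{x_i}$. The coordinates of $S_0$ are independent. By irreducibility, each takes any value with probability at most $1/B$. The law $\beta$ of $S_0$ has Fourier coefficients in $[0,1]$, since $S_0$ is a difference of two independent copies of one random vector.

By (\ref{gam}), $\gamma_p(x_i)\le p^2(\lfloor x_i/r\rfloor+1)$. Therefore $B\prod_{i\ \rm small}\gamma_p(x_i)\ge q^{1+\varepsilon/2}$. Put
$$c_1=\frac{\varepsilon}{4r\log\gamma_p(X)},\qquad t=\lfloor c_1L\rfloor,\qquad\sigma=\frac{c_1}{40}.$$
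Since $\gamma_p(X)^{2rt}\le q^{\varepsilon/2}$ and $B\le q$, we can reserve $2rt$ small indices so that the remaining small indices satisfy the hypothesis of Lemma \ref{flat} with $s_i=x_i$. The reserved coefficients, in groups of $r$, form independent uniform vectors $g_1,\dots,g_{2t}\in G$. The $l$-th group can contribute $0$ or $\pm g_l$ to $\sum a_iy_i$.

Take $\eta,I,\nu$ from Lemma \ref{flat}, and let $Z=\{g\mid\nu(g)\le q^{\sigma-r}\}$. Choose $\tau\in(0,1)$ with $1+\tau|Y_X|\le2^{\eta/2}$. Take $C,T$ from Lemma \ref{ana}, and put $\kappa=\eta/(4C+4)$.

For $z\in T$ define $\nu_z$ like $\nu$, but with $y_i$ distributed as $(1-z)\mu_0+z\mu_{x_i}$. Then $\nu_z\le q^{\eta/2}\nu$. Put $\phi_z=q^r\nu_z1_Z$. For a character $\xi$ of $G$ we write $\hat\nu(\xi)=\sum_g\nu(g)\overline{\xi(g)}$ for laws, and $\hat\phi(\xi)=\E_g\phi(g)\overline{\xi(g)}$ for functions. Then
\begin{equation}\label{trunc}
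|\hat\phi_z(\xi)-\hat\nu_z(\xi)|\le q^{-\eta/2},\qquad\sum_\xi|\hat\phi_z(\xi)|^2=\E_g\phi_z(g)^2\le q^{2\sigma}.
\end{equation}

{\it Step 2: damping all but a few characters.} Let $\lambda_g$ be the law with mass $1/2$ at $0$ and $1/4$ at each of $\pm g$. Thus $\hat\lambda_g(\xi)=(1+{\rm Re}\,\xi(g))/2\in[0,1]$. Start with the weights $w(\xi)=\sum_{z\in T}|\hat\phi_z(\xi)|^2$ and with the set $\Gamma$ consisting of the trivial character. For $l=1,\dots,t$ do the following. Let $W$ be the total weight outside $\Gamma$. Add to $\Gamma$ all characters of weight greater than $q^{-\kappa}W$; at most $q^\kappa$ of them are new. Then multiply each weight by $\hat\lambda_{g_l}(\xi)$.

Just before the multiplication, the mean square of $\sum_{\xi\notin\Gamma}w(\xi)\xi(g_l)$ over $g_l$ is $\sum_{\xi\notin\Gamma}w(\xi)^2\le q^{-\kappa}W^2$. So with probability at least $1-4q^{-\kappa}$ this sum has modulus at most $W/2$, and the new weight outside $\Gamma$ is at most $3W/4$. This weight never increases. By $(*)$ we may assume that at least $t/2$ steps succeed. At the end, $|\Gamma|\le1+tq^\kappa$ and the weight outside $\Gamma$ is at most $|T|q^{2\sigma}(3/4)^{t/2}\le q^{-5\sigma}$.

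Put $h_z=\phi_z*\lambda_{g_1}*\dots*\lambda_{g_t}$ and $h_z^\Gamma=\sum_{\xi\in\Gamma}\hat h_z(\xi)\xi$. Then $|h_z^\Gamma|\le|\Gamma|$. By Parseval's identity, $\sum_{z\in T}\E_g|h_z-h_z^\Gamma|^2\le q^{-5\sigma}$. Hence the set
$$U=\{0\}\cup\{g\mid\ |h_z(g)-h_z^\Gamma(g)|>q^{-\sigma}\hbox{ for some }z\in T\}$$
has density at most $2q^{-3\sigma}$ in $G$.

{\it Step 3: leaving $U$.} Start with the law $\rho$ concentrated at $0$. For $l=t+1,\dots,2t$ replace $\rho$ by $\rho*\lambda_{g_l}$ if $\rho(U+g_l)+\rho(U-g_l)\le q^{-\sigma}$. This condition fails with probability at most $4q^{-2\sigma}$. When it holds, the new value of $\rho(U)$ is at most $\rho(U)/2+q^{-\sigma}/4$. By $(*)$ we may assume that at the end $\rho(U)\le2^{-t/2}+q^{-\sigma}/2\le q^{-\sigma}$.

{\it Step 4: finding a relation.} Suppose there is none. Then $h_z(g)=0$ for every $g\ne0$ with $\rho(g)>0$. Indeed, otherwise the indices of Steps 1 and 2 could contribute $g$, and those of Step 3 could contribute $-g$. So $|h_z^\Gamma|\le q^{-\sigma}$ on the support of $\rho$ outside $U$, and
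$$\Bigl|\sum_{\xi\in\Gamma}d_\xi\hat\phi_z(\xi)\Bigr|=\Bigl|\sum_g\rho(g)h_z^\Gamma(g)\Bigr|\le2|\Gamma|q^{-\sigma},\quad\hbox{where }d_\xi=\hat\rho(\xi)\prod_{l\le t}\hat\lambda_{g_l}(\xi)\in[0,1].$$
By (\ref{trunc}), the sum $F(z)=\sum_{\xi\in\Gamma}d_\xi\hat\nu_z(\xi)$ satisfies $|F(z)|\le3|\Gamma|q^{-\eta/2}$ for all $z\in T$. But $F$ has the form required in Lemma \ref{ana}, with $c_\xi=d_\xi\hat\beta(\xi)$. The trivial character gives the distinguished term. Hence $|\Gamma|^{C+1}\ge q^{\eta/2}/6$. For large $q$ this contradicts $|\Gamma|\le1+tq^\kappa$.\eop

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large primes $q$, all $n$ and all $x\in\Z_+^n$. Let $a$ be uniform in $\Z_q^n$.

{\rm(a)} The point $x$ is extreme with probability at least $1-q^{-1}\prod\gamma(x_i)$.

{\rm(b)} If $\prod\gamma(x_i)\ge q^{1+\varepsilon}$, then $x$ is extreme with probability at most $q^{-\delta\log q}$.

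\noindent Both statements also hold with ``irreducible'' in place of ``extreme'' and $2x_i+1$ in place of $\gamma(x_i)$.
\end{theorem}
Proof. We may assume that all $x_i$ are positive and that $\varepsilon\le1$.

(a) Suppose $\prod\gamma(x_i)\le q$, as otherwise there is nothing to prove. Put $w_i=\log(1+1/x_i)$. The number of $z\in\Z_+^n$ with $w^Tz\le w^Tx$ is at most
$$\sum_{z\in\Z_+^n}2^{w^T(x-z)}=\prod\gamma(x_i).$$
This set is closed under decreasing coordinates, so all its points have coordinates less than $q$. Hence each $z\ne x$ in it satisfies $a^Tz\equiv a^Tx$ with probability $1/q$. If none does, $x$ is the unique minimizer of $w$ on $M_q(a,a^Tx)$. For irreducibility, apply the same union bound to the nonzero integral $y$ with $-x\le y\le x$.

(b) By (\ref{low}) we may assume $\prod(x_i+1)\le q$, so $n\le L$. Choose $X'\ge2$ with $3^{1/\log X'}\le2^{\varepsilon/4}$. Then choose $p$ so that $\gamma_p(s)\ge2^{-\varepsilon/4}\gamma(s)$ for $s\le X'$. At most $L/\log X'$ coordinates exceed $X'$, and for these we use $\gamma_p(s)\ge s+1\ge\gamma(s)/3$. So $\prod\gamma_p(x_i)\ge q^{1+\varepsilon/2}$, and Lemma \ref{bar} applies. For irreducibility use Lemma \ref{bar} with $p=2$.\eop

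\paragraph{Reduction to knapsack and sparse solutions.}
Let $A$ have entries in $\{0,\dots,\Delta-1\}$, and let $m=\Delta^{o(1)}$. The pigeonhole argument shows that a point of $V(A,b)$ has at most $(1+o(1))m\log\Delta$ nonzero coordinates; cf.\ [5], [6]. A block diagonal matrix with blocks $(1,2,4,\dots)$ attains this bound. For almost all matrices the correct constant is $1/2$.

\begin{theorem}
For every $\varepsilon\in(0,1/4)$ there is $\delta>0$ with the following property. Let $m\le\Delta^\delta$ and $n\le\Delta^{\delta m}$, and let $A$ be uniform in $\{0,\dots,\Delta-1\}^{m\times n}$. Then, with probability tending to $1$ as $\Delta\to\infty$:

{\rm(a)} for every $b$, every point of $V(A,b)$ has at most $(\frac12+\varepsilon)m\log\Delta$ nonzero coordinates;

{\rm(b)} for some $b$, some point of $V(A,b)$ has $\min\{n,\lfloor(\frac12-\varepsilon)m\log\Delta\rfloor\}$ nonzero coordinates.
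\end{theorem}
Proof. (a) Take $\delta_1$ from Theorem \ref{main} for this $\varepsilon$. Put $\delta=\min\{\delta_1,\varepsilon\}/4$ and $k=\lceil(\frac12+\varepsilon)m\log\Delta\rceil$. Choose a prime $q$ with $(k\Delta)^m<q\le2(k\Delta)^m$. For large $\Delta$ we have
$$k\le L=\log q,\qquad q\le\Delta^{(1+2\delta)m},\qquad\gamma(1)^k=4^k\ge q^{1+\varepsilon}.$$

If $x\in V(A,b)$ and $0\le x'\le x$ is integral, then $x'\in V(A,Ax')$. So a vertex with at least $k$ nonzero coordinates gives an $m\times k$ submatrix $A'$ with $\one\in V(A',b')$, where $b'=A'\one$. We count such matrices.

There are at most $q$ vectors $b'$. Fix one and take $f$ as in (\ref{agg}). The columns of $A'$ lie between $0$ and $b'$, and $f^Tb'<q$. Hence the residues of $a^T=f^TA'$ modulo $q$ determine $A'$. By (\ref{agg}), the point $\one$ is extreme for $a$. So by Theorem \ref{main} there are at most $q^{1+k-\delta_1L}$ matrices $A'$ in all. The probability that $A$ contains one of them is at most
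$$n^k\Delta^{-mk}q^{1+k-\delta_1L}\le q^{1+(3\delta-\delta_1)L}\to0.$$

(b) Let $k$ be the stated number, and let $A'$ consist of the first $k$ columns. There are at most $4^k$ vectors $z\in\Z_+^k$ with $\one^Tz\le k$. Each $z\ne\one$ among them satisfies $A'z=A'\one$ with probability at most $\Delta^{-m}$. So $\one\in V(A',A'\one)$ with probability at least $1-\Delta^{-2\varepsilon m}$.\eop

\paragraph{Mean number of vertices.}
Let $\varphi(n,q)$ be the mean of $|V_q(a,a_0)|$ over $(a,a_0)\in\Z_q^{n+1}$. Let $\psi(n,q)$ be the mean number of irreducible points of $M_q(a,a_0)$. Lower bounds for means of this kind were obtained in [3].

\begin{theorem}
Let $q\to\infty$ through primes, let $L=\log q$, and suppose $n/L\to\infty$ and $n=q^{o(1)}$. Then
$$\varphi(n,q)=(n/L)^{(1/2+o(1))L},\qquad\psi(n,q)=(n/L)^{(1/\log3+o(1))L},$$
while $\max_{a,a_0}|V_q(a,a_0)|=(n/L)^{(1+o(1))L}$.
\end{theorem}
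Proof. Let $g(s)$ be one of $s+1$, $2s+1$, $\gamma(s)$. Let $N_g(Q)$ be the number of $x\in\Z_+^n$ with $\prod g(x_i)\le Q$. Put $u=\log(n/L)/\log g(1)$. Since $u\to\infty$, we have $\sum_{s\ge1}g(s)^{-u}=O(L/n)$. Therefore
$$N_g(Q)\le Q^u\Bigl(\sum_{s\ge0}g(s)^{-u}\Bigr)^n\le Q^u2^{O(L)}.$$
Counting $0/1$ vectors gives $N_g(Q)\ge(n/k)^k$ with $k=\lfloor\log Q/\log g(1)\rfloor$. So for $q/2\le Q\le q^2$,
$$N_g(Q)=(n/L)^{(1+o(1))\log Q/\log g(1)}.$$

Now $q\varphi(n,q)$ is the sum over $x$ of the probability that $x$ is extreme. By Theorem \ref{main} and (\ref{low}),
$$\tfrac12N_\gamma(q/2)\le q\varphi(n,q)\le N_\gamma(q^{1+\varepsilon})+q^{-\delta L}N_{s+1}(q).$$
The last term tends to zero because $n=q^{o(1)}$. Since $q=(n/L)^{o(L)}$ and $\varepsilon$ is arbitrary, the formula for $\varphi$ follows. The proof for $\psi$ is the same.

The maximum is at most $N_{s+1}(q)$. For the converse, put $k=\lfloor L\rfloor$ and $a_0=2^k-1$. Let each of $1,2,\dots,2^{k-1}$ occur at least $\lfloor n/k\rfloor$ times in $a$. By (\ref{agg}), every choice of one copy of each power is a vertex.\eop

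\paragraph{Bounds for the master knapsack polytope.}
Let $v^*(N)$ be the number of solutions $x\in\Z_+^N$ of $x_1+2x_2+\dots+Nx_N=N$ that are irreducible modulo $N+1$. These are the knapsack partitions of [12], and $v(N)\le v^*(N)$.

Their supports have distinct subset sums. For the number of subsets of $\{1,\dots,N\}$ with this property, the lower and upper exponents $\log^2N/\log3$ and $\log^2N$ go back to Cameron and Erd\H{o}s [13]. In the group $\Z_2^d$ of order $N$ the exponent $\log^2N$ is attained by the bases. So an improvement has to use more than (\ref{low}).

\begin{lemma}\label{diss}
Let $q\ge2$ be any integer, and let $D_k$ be the number of $k$-subsets of $\Z_q$ with distinct subset sums. Then $D_k\le54k^4q^2(3/8)^kD_{k-1}$ for $k\ge1$.
\end{lemma}
Proof. Assume $D_k>0$ and put $K=qD_{k-1}/D_k$. Start with all $D_k$ sets. While some $(k-1)$-set lies in at least one, but fewer than $q/K$, of the remaining sets, delete those sets. Fewer than $D_k$ sets are deleted, so a nonempty family $\mathcal F$ remains.

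Choose $a_1,\dots,a_k$ in turn. Take $a_i$ uniformly among the new elements for which $\{a_1,\dots,a_i\}$ lies in a member of $\mathcal F$. There are always at least $q/K$ choices. So the conditional law $\pi_i$ of $a_i$ satisfies $\pi_i\le K/q$, and $\sum_{\xi\in\Z_q}|\hat\pi_i(\xi)|^2\le K$.

Let $\Gamma_0=\emptyset$. Obtain $\Gamma_i$ from $\Gamma_{i-1}$ by adding all $\xi$ with $|\hat\pi_i(\xi)|\ge1/k$ or $|\hat\pi_i(2\xi)|\ge1/k$. At most $3k^2K$ elements are added, and $0\in\Gamma_1$. The set $\Gamma_i$ depends only on $a_1,\dots,a_{i-1}$. Put
$$P_i(\xi)=\prod_{l\le i}\Bigl(1+\cos\frac{2\pi\xi a_l}{q}\Bigr),\qquad S_i=\sum_{\xi\in\Gamma_i}P_i(\xi),\qquad Q_i=\sum_{\xi\notin\Gamma_i}P_i(\xi)^2.$$
From $(1+\cos\theta)^2=\frac32+2\cos\theta+\frac12\cos2\theta$ we get $\E Q_i\le(\frac32+\frac5{2k})\E Q_{i-1}$. Hence $\E Q_i\le6q(3/2)^k$ for $i\le k$.

Since the subset sums are distinct, $\sum_\xi P_i(\xi)=q$ for every $i$. Consequently
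$$S_i-S_{i-1}=\sum_{\xi\in\Gamma_i\setminus\Gamma_{i-1}}P_{i-1}(\xi)-\sum_{\xi\notin\Gamma_i}P_{i-1}(\xi)\cos\frac{2\pi\xi a_i}{q}.$$
The first sum is at most $\sqrt{3k^2KQ_{i-1}}$ by the Cauchy--Schwarz inequality. The second has conditional mean square at most $KQ_{i-1}$, by $\pi_i\le K/q$ and Parseval's identity. Also $S_0=0$ and $S_k\ge P_k(0)=2^k$. Therefore
$$2^k\le3k^2\sqrt{6Kq(3/2)^k},$$
which is the claim.\eop

\begin{theorem}
As $N\to\infty$,
$$\log v(N)\ge\Bigl(\frac12-o(1)\Bigr)\log^2N,\qquad\log v^*(N)\ge\Bigl(\frac1{\log3}-o(1)\Bigr)\log^2N.$$
For all large $N$, $\log v(N)\le\log v^*(N)\le0.94\log^2N$. In particular, $v(N)=N^{\Theta(\log N)}$.
\end{theorem}
Proof. Put $R=\lfloor N/(3\log N)\rfloor$ and $k=\lfloor\log R\rfloor$. For $i=1,\dots,k$ let $a_i<2^k$ be any positive odd multiple of $2^{i-1}$. There are $2^{k(k-1)/2}$ choices. Put $a_{k+1}=N-a_1-\dots-a_k$, which exceeds $N/2$.

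Consider the solutions of $\sum_{i\le k+1}a_ix_i=N$. The maximum of $x_{k+1}$ is 1. If $x_{k+1}=x_1=\dots=x_{i-1}=1$ and $i\le k$, then reduction modulo $2^i$ shows that $x_i$ is odd, so its minimum is 1. Thus $\one$ is a lexicographic optimum, and hence a vertex. It is also a vertex of the master polytope, since the other variables vanish on a face. Different choices give different vertices, which proves the first bound.

Next take $k=\lfloor\log(R/2)/\log3\rfloor$, and choose $a_1,\dots,a_k$ independently and uniformly from $\{1,\dots,R\}$. Their subset sums are distinct with probability at least $1-3^k/R\ge1/2$. Adding the part $N-\sum a_i>N/2$ keeps them distinct. Hence $v^*(N)\ge R^k/(2\,k!)$, which proves the second bound.

For the upper bound put $q=N+1$, $L=\log q$ and $c=\log(8/3)$. We have $D_k=0$ for $k>L$, and always $D_k\le qD_{k-1}$. By Lemma \ref{diss},
$$\log\sum_kD_k\le\sum_{1\le i\le L}\min\{L,2L-ci\}+O(L\log L)=\Bigl(1-\frac{(c-1)^2}{2c}+o(1)\Bigr)L^2.$$
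The constant equals $0.9391\ldots$ This bounds the number of supports. A given support carries at most $q^2$ vectors with $\prod(x_i+1)\le q$, because $\sum_{s\ge1}(s+1)^{-2}<1$.\eop

The same upper bound holds for the number of vertices of Gomory's master corner polyhedron on $\Z_N$. It also holds for the number of subsets of $\{1,\dots,N\}$ with distinct subset sums, by taking $q=\lceil2N\log N\rceil$. Theorems 1 and 3 suggest that both lower bounds in Theorem 4 are sharp, but we have not proved this.

\end{document}
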